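# Near-Fastest Mixing over Networks of Growing Connectivity: Edge Selection Beyond the Spectral Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the problem of adding $k$ edges to a network so that it mixes as fast as possible. The mixing time controls the network error of distributed dual averaging (DDA), but existing design methods optimize a surrogate, the algebraic connectivity. Even an exact maximizer of the surrogate can mix a factor of order $\log n$ too slowly. We show that the total variation mixing time can be optimized directly. For every connected graph and every $\varepsilon\in(0,1]$, a deterministic polynomial-time algorithm adds at most $(1+\varepsilon)k$ edges and attains mixing time $O(\varepsilon^{-1}\max\{1,\tau_k^*\})$, where $\tau_k^*$ is the optimum for $k$ edges and each link operates at unit rate. One edge schedule is within a constant factor of $\max\{1,\tau_k^*\}$ after $8k$ additions, for all $k$ at once. The main tool is a dimension-free rounding theorem for Markov chains in the maximum norm. It also gives a constant-factor approximation, with no extra budget, for choosing $k$ states of an arbitrary Markov chain to minimize the largest expected hitting time.

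## I. Introduction

Distributed estimation, control and optimization rely on repeated averaging between neighboring agents. Their speed depends on how quickly information from any one agent spreads through the network. A designer who can add a few links must therefore decide where to put them.

Liu, Chen and Hero [1] studied this question for DDA [2]. They expressed the convergence rate through a mixing time, bounded that time spectrally, and selected and scheduled edges to increase the algebraic connectivity. Three questions remain. a) How much is lost by using the algebraic connectivity as the objective? b) Can the mixing time itself be optimized efficiently? c) Can one schedule serve all budgets? We answer these questions up to constant factors in the mixing time and the budget.

### A. Prior and related work

Most work on topology design is spectral. Edge weights were optimized in [3], and edge addition in [4]. Maximizing the algebraic connectivity with $k$ new edges is NP-hard [5], and the first approximation guarantee appeared in [6]. Recently, Yalamanchili and Bhaskara [7] attained $1/24$ of the optimum with $O(k)$ edges. This implies an $O(\log n)$-approximation of the mixing time with $O(k)$ edges, which is the best general guarantee that we know of. Mixing times after edge addition have been analyzed directly for special families, such as biased walks on cycles [8].

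Hitting times have been optimized by submodular methods [9]. For the largest hitting time, Adriaens, Wang and Gionis [10] studied shortcuts toward a fixed group of nodes, in a model related to, but different from, ours. They obtained the ratio $O(d\log^*k)$, where $d$ is a degree parameter, by reducing to asymmetric $k$-center [11]. That problem has no constant-factor approximation unless P = NP [12].

Our proofs borrow several ideas. The moving barrier comes from spectral sparsification [13], although we apply it to the entries of a potential rather than to eigenvalues. The Green function weights in our linear program play a role similar to the trace constraint in [7]. Our treatment of traps is modeled on the center-capturing vertices of [11] and uses quasi-kernels [14]. One step uses the divisible sandpile [15]. We pass from hitting to mixing by the theorem of [16], [17].

### B. Motivation and contributions

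The algebraic connectivity measures disagreement in the Euclidean norm, whereas the mixing time measures it at the worst agent. Proposition 1 shows that this difference matters for design: all designs can have the same algebraic connectivity while their mixing times differ by a factor of order $\log n$.

Our contributions are threefold. First, we give a constant-factor algorithm for selecting targets in any Markov chain, reversible or not (Theorem 1). Second, we approximate the optimal mixing time within $O(1/\varepsilon)$ using $(1+\varepsilon)k$ edges (Theorem 2). This is the main result, and it improves both the ratio and the budget implied by [7]. Third, we derive a universal edge schedule and a convergence bound for DDA (Corollary 1 and Theorem 3).

### C. Outline

Section II gives the background and Section III formulates the problems. Section IV develops the algorithms. Section V treats scheduling and DDA, and Section VI concludes. The longer proofs are in the appendices.

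## II. Preliminaries: Graph, Mixing Time and Distributed Dual Averaging

### A. Graph representation

Graphs are simple and undirected, on a node set $V$ with $|V|=n\ge2$. The initial graph $\mathcal G_0$ is connected and has $m_0$ edges. We write $L$ for the Laplacian, $\mathcal E(f)=f^TLf$ for the energy, and $\lambda_2$ for the second-smallest eigenvalue of $L$, the algebraic connectivity. The subscript $0$ in $L_0$ and $\mathcal E_0$ refers to $\mathcal G_0$. The letter $C$ denotes absolute constants.

### B. Mixing time

The *walk* on $\mathcal G$ crosses each incident edge at rate one. Its stationary law $\pi$ is uniform, and its mixing time is

$$\tau(\mathcal G)=\min\Big\{t:\ \max_x\|e^{-tL}(x,\cdot)-\pi\|_{\rm TV}\le \tfrac14\Big\}.$$

Equivalently, this is the time that the consensus dynamics $\dot z=-Lz$ needs to bring every agent within $1/4$ of the average, for all initial values in $[0,1]$. It is standard [18] that the distance at time $j\tau$ is at most $2^{-j}$ for integers $j$, and that

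$$\frac{\ln2}{\lambda_2}\le\tau\le\frac{\ln(2\sqrt n)}{\lambda_2}.\tag{1}$$

Let $T_A$ be the hitting time of a set $A$.

**Fact 1** ([16], [17]). *For a finite irreducible reversible chain, in continuous time or lazy discrete time, the mixing time is at most $C\max\{\mathbb E_xT_A: x\in V,\ \pi(A)\ge1/3\}$.*

We often argue by *restarting*. If, from every state, a round of mean length at most $a$ succeeds with probability at least $\beta$, then success takes mean time at most $a/\beta$.

### C. Distributed dual averaging

The agents minimize $f=\frac1n\sum_if_i$ over a closed convex set $\mathcal X$, where each $f_i$ is convex and $\ell$-Lipschitz. Starting from $z_i(0)=0$, DDA performs

$$z_i(t+1)=\sum_j[P_t]_{ij}z_j(t)+g_i(t),\qquad x_i(t+1)=\arg\min_{x\in\mathcal X}\Big\{z_i(t+1)^Tx+\frac{\psi(x)}{\alpha_t}\Big\}.$$

Here $g_i(t)$ is a subgradient of $f_i$ at $x_i(t)$, and the steps $\alpha_t$ are nonincreasing. The function $\psi\ge0$ is 1-strongly convex, with $\psi(x^*)\le R^2$ at a minimizer $x^*$. We take $P_t=I-L_t/(2n)$, the lazy version of the design matrix in [1, Sec. IV], so all designs have the same link weight.

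Let $\bar z(t)$ be the average of the $z_i(t)$, and let $\mathrm{dev}(t)=\max_i\|z_i(t)-\bar z(t)\|_*$. By [2, Theorem 1], the running average $\hat x_i(T)$ of agent $i$ satisfies

$$f(\hat x_i(T))-f(x^*)\le\frac{R^2}{T\alpha_T}+\frac{\ell^2}{2T}\sum_{t=1}^T\alpha_{t-1}+\frac{3\ell}{T}\sum_{t=1}^T\alpha_t\,\mathrm{dev}(t).\tag{2}$$

## III. Problem Formulation

### A. Edge selection

As in [1], every missing edge is a candidate. For an integer $k\ge1$, define

$$\tau_k^*=\min_{|F|\le k}\tau(\mathcal G_0+F),\qquad \hat\tau_k=\max\{1,\tau_k^*\}.$$

Our guarantees are relative to $\hat\tau_k$. The floor of one is the mean time between activations of a single link. Since $\lambda_2\le\operatorname{tr}L/(n-1)$, inequality (1) gives $\tau_k^*\ge(n-1)\ln2/(2m_0+2k)$. Thus $\hat\tau_k=O(\tau_k^*)$ whenever $m_0+k=O(n)$.

### B. Algebraic connectivity versus mixing time

**Proposition 1.** *For infinitely many $n$ there are $\mathcal G_0$ and $k=\Theta(\sqrt n)$ such that*

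$$\tau(\mathcal G_0)=\Omega(\log n),\qquad\tau_k^*=O(1),$$

*while $\lambda_2(\mathcal G_0+F)=\lambda_2(\mathcal G_0)$ for every $F$ with $|F|\le k^2$.*

**Proof:** See Appendix A. ∎

On these graphs, maximizing the algebraic connectivity minus any positive edge cost selects no edge at all.

### C. Target selection

We will reduce edge selection to the following problem. Let $X_t$ be any continuous-time Markov chain on a finite set $V$. Fix a possibly empty set $K\subseteq V$ of *free targets* and a number $r\ge0$.

Each state $v$ has an alarm, which rings at rate $1/r$ while the chain is at $v$. If $r=0$, it rings on arrival. Let $\zeta_v$ be its first ring, and let $\zeta_S=\min_{v\in S}\zeta_v$. The problem is

$$\underset{|S|\le k}{\text{minimize}}\quad \mathrm{hit}(S):=\max_x\mathbb E_x[\zeta_S\wedge T_K].\tag{3}$$

For $r=0$ and $K=\emptyset$, this is the $k$-center problem for hitting times of sets. For $r=1$, an alarm models a new edge.

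Put $U=V\setminus K$, and let $-Q$ be the generator restricted to $U$. Functions on $U$ are extended by zero to $K$. For $p>0$, let $\xi_p$ be an independent exponential time of rate $p$. The chain killed at $T_K\wedge\xi_p$ has Green function $G_p=(Q+pI)^{-1}$.

In any killed chain with finite Green function $G$, the state $v$ is visited from $x$ with probability $G(x,v)/G(v,v)$. The total time then spent at $v$ is exponential with mean $G(v,v)$. Hence

$$\mathbb P_x(v\text{ rings before the chain is killed})=\frac{G(x,v)}{r+G(v,v)}.\tag{4}$$

## IV. Optimization Methods for Topology Design

All numerical inputs are rational, and all algorithms are deterministic.

### A. Rounding in the maximum norm

Rounding a fractional target set at random and taking a union bound over starting states loses a logarithmic factor. The next result has no such loss.

**Proposition 2.** *Consider a killed chain on a finite state space, with finite Green function $G$. Let $a_v\ge0$ and $y_v\le1$ satisfy $a_v(r+G(v,v))\le y_v$, and put $Y=\sum_vy_v$. For every integer $j\ge0$, one can find in polynomial time a set $S$ with $|S|\le j$ such that, for every state $x$,*

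$$D_S(x):=\mathbb E_x\int_0^{\zeta_S}a(X_t)\,dt\le\max\Big\{2,\frac{800Y}{j+1}\Big\}.$$

*The integrand is zero after killing.*

**Proof:** See Appendix B. ∎

### B. Traps

Some regions hold the chain so long that each needs its own target. We treat them first, so that rounding does not exceed the budget.

Fix a time scale $\theta>0$ and a number $\Lambda\ge1$. Set $\theta'=40000\Lambda\theta$, $q=1/(2\theta)$ and $p=1/\theta'$. For $v\in U$, define

$$\rho_v=r+G_q(v,v),\qquad R_v=r+G_p(v,v),\qquad h_v(x)=G_p(x,v)/R_v.$$

Call $v$ a *trap* if $R_v>6\rho_v$. Its *basin* is $B_v=\{x\in U:h_v(x)\ge2/3\}$.

Draw an arc $v\to w$ between distinct traps if $h_w(v)\ge1/6$. Every digraph has an independent set that is reachable from every vertex by at most two arcs [14]. To find one, delete a vertex and its in-neighbors, recurse, and add that vertex unless it has an arc into the set obtained. Let $M$ be such a set of traps, and put

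$$N=\{x\in U:\ \mathbb P_x(\zeta_M<T_K\wedge\xi_p)\ge1/36\}.$$

**Lemma 1.**

*(a) The basins $B_v$, $v\in M$, are disjoint subsets of $N$. Every trap lies in $N$.*

*(b) If $v$ is a trap, the mean exit time from $B_v$ exceeds $\theta$ for some starting state.*

*(c) If $v$ is a trap and $Q$ is symmetric, the principal submatrix of $Q$ on $B_v$ has an eigenvalue below $q$.*

**Proof:** See Appendix C. ∎

### C. Linear programming

The remaining targets come from a linear program in $u,a\in\mathbb R^U$:

$$\begin{array}{ll}\text{minimize}&Y=\sum_va_v\rho_v/(4\theta)\\ \text{subject to}&Qu+a\ge1\ \text{ on }U\setminus N,\qquad a=0\ \text{ on }N,\\&0\le u\le\theta,\qquad0\le a_v\rho_v\le4\theta.\end{array}\tag{5}$$

**Proposition 3.** *If (5) has value at most $\Lambda(j+1)$, one can find in polynomial time a set $S_1$ with $|S_1|\le j$ and $\mathrm{hit}(M\cup S_1)\le72\theta'$.*

**Proof:** See Appendix D. ∎

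Feasibility of (5) will follow from a simple bound. Suppose that $0\le u\le\theta$ and $a:=1-Qu\ge0$ on $U$. Then $(Q+qI)u+a\le3/2$. Since $G_q\ge0$ and $G_q\mathbf 1\le2\theta$, we obtain

$$u(v)+a_vG_q(v,v)\le3\theta.\tag{6}$$

**Theorem 1.** *Problem (3) has a polynomial-time constant-factor approximation using at most $k$ targets. The constant does not depend on the chain, $K$, $r$ or $k$.*

**Proof:** An optimum of zero or infinity is trivial to attain. Otherwise let $S^*$ be optimal, and take $\mathrm{hit}(S^*)\le\theta\le2\,\mathrm{hit}(S^*)$ and $\Lambda=1$.

Put $u(x)=\mathbb E_x[\zeta_{S^*}\wedge T_K]$ and $a=1-Qu$. Then $a\ge0$, $a$ vanishes off $S^*$, and $ra_v=u(v)$ on $S^*\cap U$. By (6), $a_v\rho_v\le3\theta$. Resetting $a$ to zero on $N$ gives a feasible point of (5) with $Y\le|S^*\setminus N|$.

A basin disjoint from $S^*$ would have mean exit time at most $\theta$, contrary to Lemma 1(b). By Lemma 1(a), therefore, $|S^*\setminus N|\le k-|M|$. Apply Proposition 3 with $j=k-|M|$.

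The optimum is a rational number of polynomial bit length. So we can try polynomially many powers of two for $\theta$ and keep the best feasible output. ∎

**Remark 1.** A ratio below $3/2$ is NP-hard. Take $r=0$, $K=\emptyset$, and the simple random walk with unit jump rate on a graph of maximum degree three. A vertex cover $S$ has $\mathrm{hit}(S)\le1$. An uncovered edge $xy$ gives $u(x)\ge1+u(y)/3$ and $u(y)\ge1+u(x)/3$, so $\mathrm{hit}(S)\ge3/2$. Vertex cover is NP-hard on these graphs [19].

### D. From targets to edges

We will join the targets to one hub. Nodes from which $\mathcal G_0$ already mixes will serve as free targets. When free targets are used, the hub must also be well connected to them.

Given $\gamma\ge1$, put $t_0=4\gamma$. By approximating $e^{-t_0L_0}$ in polynomial time, find a set $K_0$ such that

$$\|e^{-t_0L_0}(x,\cdot)-\pi\|_{\rm TV}\ \begin{cases}\le2/15,&x\in K_0,\\ >1/8,&x\notin K_0.\end{cases}\tag{7}$$

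Let $K=K_0$ if $|K_0|\ge n/2$, and $K=\emptyset$ otherwise. From now on, $\mathrm{hit}(\cdot)$ refers to the walk on $\mathcal G_0$, this $K$, and $r=1$.

If $K\ne\emptyset$, define the *capacity* of a vector $d\ge0$ by

$$\mathrm{cap}(d)=\min_{f\in\mathbb R^V}\Big\{\mathcal E_0(f)+\frac1{t_0}\sum_{x\in K}f(x)^2+\sum_vd_v(1-f(v))^2\Big\},\tag{8}$$

and write $\mathrm{cap}(S)=\mathrm{cap}(\mathbf 1_S)$.

**Proposition 4.** *Let $S\ne\emptyset$ and $o\in V$. Form $\mathcal G'$ from $\mathcal G_0$ by adding all missing edges between $o$ and $S\setminus\{o\}$. Then*

$$\tau(\mathcal G')\le C\Big(\mathrm{hit}(S)+t_0+\frac{|U|}{\mathrm{cap}(S)}\Big),\tag{9}$$

*where the last term is omitted if $K=\emptyset$.*

**Proof:** See Appendix E. ∎

The right side of (9) does not increase when $S$ is enlarged.

**Algorithm 1 (edge selection).** The inputs are $\mathcal G_0$, $k$, and an integer slack $s\ge0$. Put $\Lambda=10(1+k/(s+1))$ and $j=\lfloor s/2\rfloor$. For $\gamma=1,2,4,\dots$, do the following.

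1. Compute $t_0$ and $K$. With $\theta=80t_0$, compute $M$ and $N$.
2. Solve (5). If it is infeasible or its value exceeds $5k$, go to the next $\gamma$. Otherwise obtain $S_1$ from Proposition 3, which applies because $5k\le\Lambda(j+1)$.
3. If $K=\emptyset$, let $S_2=\emptyset$. Otherwise build $S_2$ from the empty set by $\min\{j+1,n\}$ greedy steps, each adding the node that increases the capacity most.
4. Put $S=M\cup S_1\cup S_2$. Accept $S$ if $|S|\le k+s+1$ and, when $K\neq\emptyset$,
$$\mathrm{cap}(S_2)\ge|U|/(10^5\Lambda t_0).\tag{10}$$
5. On acceptance, choose any $o\in S$, return the missing edges between $o$ and $S\setminus\{o\}$, and stop.

**Lemma 2.** *Suppose that $\gamma\ge\hat\tau_k$.*

*(a) Problem (5) has value at most $5k$.*

*(b) We have $|M|\le k+1$, and $|M|\le k$ if $K\ne\emptyset$.*

*(c) If $K\ne\emptyset$, then (10) holds.*

**Proof:** See Appendix F. ∎

**Theorem 2.** *For every connected $\mathcal G_0$ and all integers $k\ge1$ and $s\ge0$, Algorithm 1 runs in polynomial time and returns a set $F$ of at most $k+s$ missing edges with*

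$$\tau(\mathcal G_0+F)\le C\Big(1+\frac{k}{s+1}\Big)\hat\tau_k.$$

*In particular, for $\varepsilon\in(0,1]$ and $s=\lfloor\varepsilon k\rfloor$, it uses at most $(1+\varepsilon)k$ edges and attains mixing time $O(\hat\tau_k/\varepsilon)$.*

**Proof:** Suppose that $\gamma\ge\hat\tau_k$. By Lemma 2, Step 2 succeeds, and (10) holds when it is required. Also $|S|\le k+1+j$ if $K=\emptyset$, and $|S|\le k+2j+1$ otherwise. So $S$ is accepted.

The algorithm therefore stops with $\gamma\le2\hat\tau_k$. This takes $O(\log n)$ iterations, by (1) and the bound $\lambda_2(\mathcal G_0)\ge n^{-2}$.

Any accepted set satisfies $\mathrm{hit}(S)\le72\theta'=O(\Lambda\gamma)$. It is nonempty, because either $S_2\ne\emptyset$, or $K=\emptyset$ and $\mathrm{hit}(S)$ is finite. Now (9) and (10) give $\tau(\mathcal G_0+F)=O(\Lambda\gamma)$. Finally, $|F|\le|S|-1\le k+s$. ∎

## V. Edge Scheduling and Convergence Analysis of DDA

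Because (9) is monotone and allows any hub, designs for different budgets can be combined.

**Corollary 1.** *One can compute in polynomial time a list of missing edges with the following property. Let $\mathcal G_t$ consist of $\mathcal G_0$ and the first $t$ edges of the list, or all of them if there are fewer. Then*

$$\tau(\mathcal G_t)\le C\hat\tau_k\qquad\text{for all }k\ge1\text{ and }t\ge8k.$$

**Proof:** Budgets above $n^2$ are equivalent to $n^2$. For $0\le i\le\lceil2\log_2n\rceil$, run Algorithm 1 with budget $2^i$ and slack $2^i-1$. Then $\Lambda=20$, and the accepted set $S^{(i)}$ has at most $2^{i+1}$ nodes.

Fix a node $o$. List the missing edges from $o$ to $S^{(0)}$, then those to $S^{(1)}$, and so on, skipping repetitions. Given $k$, choose $i$ with $k\le2^i<2k$. After $2^{i+2}<8k$ additions, every node of $S^{(i)}\setminus\{o\}$ is adjacent to $o$. From then on, Proposition 4 gives $\tau(\mathcal G_t)\le C\hat\tau_{2^i}\le C\hat\tau_k$. ∎

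The next theorem shows that our design nearly minimizes the worst-case network term in (2).

**Theorem 3.** *Let $\varepsilon\in(0,1]$. Run DDA while adding the edges of Theorem 2, with $s=\lfloor\varepsilon k\rfloor$, one per round. Then $\mathrm{dev}(t)\le C\ell n\hat\tau_k/\varepsilon$ for all $t$. For suitable steps $\alpha_t\propto1/\sqrt t$, every agent satisfies*

$$f(\hat x_i(T))-f(x^*)=O\Big(R\ell\sqrt{\frac{n\hat\tau_k}{\varepsilon T}}\Big).$$

*Conversely, on any fixed network $\mathcal G_0+F$ with $|F|\le k$, the supremum of $\mathrm{dev}(t)$ over $t$ and over all input sequences with $\|g_i(t)\|_*\le\ell$ is at least $\ell n\tau_k^*$.*

**Proof:** See Appendix G. ∎

The factor $n$ in both bounds comes from the common link weight $1/(2n)$. The converse concerns $\mathrm{dev}(t)$ under arbitrary bounded inputs. It is not a lower bound on the optimization error.

## VI. Conclusions

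We showed that edges can be selected and scheduled for the mixing time itself, within factors that do not depend on the size of the network. This removes the logarithmic loss that comes from optimizing the algebraic connectivity.

Several limitations remain. The constants are large and have not been optimized. With no slack, Theorem 2 gives only the ratio $O(k)$, and we do not know whether a constant is possible. The floor in $\hat\tau_k$ weakens the guarantee for dense networks that can mix in much less than unit time. Finally, the hub can have large degree, so the results do not cover degree constraints or link weights that shrink with the maximum degree.

## Appendix A: Proof of Proposition 1

Let $k=2^h-1$. Take a complete binary tree of depth $h$, and join each leaf to a new node $o$. Add $k^2+2$ paths of four new nodes, and join one end of each to $o$. Then $n=\Theta(k^2)$.

Deleting row and column $o$ makes $L_0$ block diagonal. Each path block has smallest eigenvalue $\mu=2-2\cos(\pi/9)<1/6$. The tree block maps the positive vector $f=(2/3)^{\rm depth}$ to a vector at least $f/6$, so its smallest eigenvalue is at least $1/6$. By interlacing, $\lambda_2(\mathcal G_0)\ge\mu$.

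Differences of the path eigenvectors span a space of dimension $k^2+1$ on which $L_0$ acts as $\mu$. If $|F|\le k^2$, some nonzero vector in this space has equal values across every edge of $F$. Hence $\lambda_2(\mathcal G_0+F)=\mu$.

From the root, leaving the tree takes $h+1$ jumps, each at rate at most three. By Markov's inequality, the walk is still in the tree at time $h/12$ with probability above $3/4$. The tree has fewer than $n/2$ nodes, so $\tau(\mathcal G_0)\ge h/12$.

After the $k$ internal tree nodes are joined to $o$, we have $\max_x\mathbb E_xT_o\le10$. Inequality (14) below then gives $\tau_k^*=O(1)$. ∎

## Appendix B: Proof of Proposition 2

Assume that $Y>0$, and let $b_i=800Y/(i+400)$. We move a barrier $b$ through $b_0,b_1,\dots$, adding at most one target per step. We maintain

$$D_S<b\ \text{ everywhere},\qquad\Phi(S,b):=\sum_x\frac{y_x}{(b-D_S(x))^2}\le\frac{100Y}{b^2}.\tag{11}$$

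Initially $b_0=2Y$ and $D_\emptyset\le\sum_va_vG(v,v)\le Y$, so (11) holds.

Suppose that (11) holds with $b=b_i\ge2$. Write

$$D=D_S,\qquad g_x=b-D(x),\qquad\delta=b_i-b_{i+1}\le\frac{b^2}{800Y}.$$

In this appendix, $-Q$ is the generator of the given killed chain. Let $-Q_S$ be the generator after additional killing at $\zeta_S$, and let $G_S=Q_S^{-1}$. Thus $Q_S=Q+r^{-1}\operatorname{diag}(\mathbf 1_S)$ if $r>0$. If $r=0$, then $Q_S$ is the submatrix off $S$, and $D$ and $G_S$ vanish on $S$. In both cases $Q_SD=a$.

For $v\notin S$, let $\eta_v(x)$ be the probability that $v$ rings before this chain is killed. By the strong Markov property, (4), and $G_S\le G$,

$$D_{S\cup\{v\}}(x)=D(x)-\eta_v(x)D(v),\qquad G_S(x,v)a_v\le\eta_v(x)y_v.$$

*Step 1: a pointwise inequality.* Put $w_v=y_v/g_v^2$ if $v\notin S$ and $D(v)>b/2$, and $w_v=0$ otherwise. We claim that, for every $x$,

$$\frac1{g_x}-\frac2b\le\sum_{v\notin S}w_v\eta_v(x).\tag{12}$$

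Let $\Psi(z)=\max\{0,(b-z)^{-1}-2/b\}$ on $[0,b)$, and let $\Psi'(z)=(b-z)^{-2}\mathbf 1_{z>b/2}$. The function $\Psi$ is convex, $\Psi'$ is a subgradient, and $\Psi(0)=0$. Regard killing as a jump to a state where $D=0$. Applying convexity to each jump gives $Q\Psi(D)\le\Psi'(D)\,QD$ pointwise. For $v\notin S$, therefore,

$$(Q_S\Psi(D))(v)\le\Psi'(D(v))\,a_v.$$

For $v\in S$ and $r>0$, use $\Psi(z)\le\Psi'(z)(z-b/2)$ and $ra_v\le1\le b/2$ to obtain

$$(Q_S\Psi(D))(v)\le\Psi'(D(v))\Big(a_v-\frac{D(v)}r\Big)+\frac{\Psi(D(v))}r\le\Psi'(D(v))\Big(a_v-\frac b{2r}\Big)\le0.$$

Multiplying these bounds by the nonnegative matrix $G_S$ proves (12).

Let $W=\sum_vw_v$. By (11), $W\le100Y/b^2$. Since $b\le2Y$, (12) gives $1/g_x\le104Y/b^2$. Hence

$$\delta\le g_x/5\qquad\text{for every }x.\tag{13}$$

*Step 2: adding a target.* Let $Z=\{x:g_x\le b/4\}$. On $Z$, the left side of (12) is at least $1/(2g_x)$. If $W=0$, then $Z$ is empty and we add nothing.

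Otherwise choose $v$ with probability $w_v/W$. The new gaps satisfy $g_x'\ge g_x+\eta_v(x)b/2$. For $x\in Z$, convexity and $\eta_v(x)\in[0,1]$ give

$$\frac1{g_x^2}-\frac1{(g_x')^2}\ge\eta_v(x)\Big(\frac1{g_x^2}-\frac1{(g_x+b/2)^2}\Big)\ge\frac{3\eta_v(x)}{4g_x^2}.$$

No gap decreases. By (12), the expected decrease of $\Phi$ is therefore at least

$$\frac3{8W}\sum_{x\in Z}\frac{y_x}{g_x^3}\ge3\delta\sum_{x\in Z}\frac{y_x}{g_x^3}.$$

We add the state that gives the largest decrease.

*Step 3: lowering the barrier.* By (13), all gaps remain positive when $b$ is lowered by $\delta$. Since $(1-z)^{-2}\le1+3z$ on $[0,1/5]$, the potential increases by at most

$$3\delta\sum_x\frac{y_x}{g_x^3}\le3\delta\sum_{x\in Z}\frac{y_x}{g_x^3}+\frac{192\delta Y}{b^3}.$$

After both steps it is at most $100Y/b^2+192\delta Y/b^3\le100Y/(b-\delta)^2$. So (11) is preserved.

Stop after $j$ steps, or earlier if $b<2$. Then (11) gives the claimed bound. There are at most $400Y+1$ steps, and $Y$ is at most the number of states. Each step solves polynomially many linear systems. ∎

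## Appendix C: Proof of Lemma 1

Every trap $v$ lies in $B_v$. Otherwise $G_p(v,v)<2R_v/3$, which gives $R_v<3r\le3\rho_v$.

(a) By (4), $h_v(x)$ is the probability that $v$ rings before $T_K\wedge\xi_p$. Hence $B_v\subseteq N$ for $v\in M$. Every trap outside $M$ reaches $M$ by at most two arcs, so it lies in $N$ by the strong Markov property.

Suppose that $x\in B_v\cap B_w$ for distinct $v,w\in M$. From $x$, both ring before $T_K\wedge\xi_p$ with probability at least $1/3$. One of the two orders has probability at least $1/6$. Then $h_w(v)\ge1/6$ or $h_v(w)\ge1/6$, contrary to the independence of $M$.

(b), (c) Let $Q_B$ be the principal submatrix on $B_v$, and suppose that one of the two conclusions fails. Then $G^B=Q_B^{-1}$ exists. Outside $B_v$ we have $G_p(x,v)\le2R_v/3$. Splitting at the exit time gives $G_p(v,v)\le G^B(v,v)+2R_v/3$, that is,

$$R_v\le3(r+G^B(v,v)).$$

If (b) fails, then $\xi_q$ precedes the exit with probability at most $q\theta=1/2$. Since $G^B(x,v)\le G^B(v,v)$, it follows that $G^B(v,v)\le G_q(v,v)+G^B(v,v)/2$.

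If (c) fails, then $Q_B\succeq(Q_B+qI)/2$. Hence $G^B(v,v)\le2(Q_B+qI)^{-1}(v,v)\le 2G_q(v,v)$.

In either case $G^B(v,v)\le2G_q(v,v)$. So $R_v\le6\rho_v$, a contradiction. ∎

## Appendix D: Proof of Proposition 3

Let $(u,a)$ solve (5), and kill the chain at $T_{K\cup N}\wedge\xi_p$. Its Green function is at most $G_p$, and $U\setminus N$ contains no trap. So Proposition 2 applies to the weights $a_v/(24\theta)$, with $y_v=a_v\rho_v/(4\theta)$.

We obtain $S_1$ with $|S_1|\le j$ such that $\sigma=\zeta_{S_1}\wedge T_{K\cup N}\wedge\xi_p$ satisfies $\mathbb E_x\int_0^\sigma a(X_t)\,dt\le19200\Lambda\theta$. By (5) and Dynkin's formula,

$$\mathbb E_x\sigma\le\mathbb E_x\int_0^\sigma(Qu+a)(X_t)\,dt\le\theta+19200\Lambda\theta\le\theta'/2.$$

Therefore $\mathbb P_x(\sigma=\xi_p)=p\,\mathbb E_x\sigma\le1/2$. By the definition of $N$ and the strong Markov property,

$$\mathbb P_x(\zeta_{M\cup S_1}\wedge T_K<\xi_p)\ge1/72\qquad\text{for all }x.$$

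Restarting gives $\mathrm{hit}(M\cup S_1)\le72\theta'$. ∎

## Appendix E: Proof of Proposition 4

Primes refer to $\mathcal G'$. Put $H=\mathrm{hit}(S)$ and $u(x)=\mathbb E_x[\zeta_S\wedge T_K]$. Let $\tilde u$ equal $u$, except that $\tilde u(o)=0$. On $U\setminus\{o\}$,

$$L'\tilde u\ge L_0u=1-u\mathbf 1_S\ge1-H\mathbf 1_S.$$

Every node of $S\setminus\{o\}$ jumps to $o$ at rate one. So the mean time spent in $S$ before $T_o$ is at most one, and Dynkin's formula gives $\mathbb E_x'T_{K\cup\{o\}}\le2H$.

Fix $A$ with $|A|\ge n/3$, and let $\bar T=\max_x\mathbb E_x'T_{A\cup\{o\}}$. Then $\mathbb E_x'T_A\le\bar T+\mathbb E_o'T_A$. By Fact 1, it suffices to bound these two terms.

If $K=\emptyset$, then $\bar T\le2H$. Otherwise, (7) shows that the walk on $\mathcal G_0$ from any node of $K$ is in $A$ at time $t_0$ with probability at least $1/3-2/15=1/5$. The two walks can be coupled until the walk on $\mathcal G'$ hits $o$. Restarting gives $\bar T\le5(2H+t_0)$.

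It remains to bound $\mathbb E_o'T_A$ when $o\notin A$. Let $h(x)=\mathbb P_x'(T_o<T_A)$ and $\kappa=\mathcal E'(h)=(L'h)(o)$. Column $o$ of the symmetric Green function killed at $A$ is $h/\kappa$, so

$$\mathbb E_o'T_A=\frac1\kappa\sum_xh(x).$$

*Case $K=\emptyset$.* Let $w(x)=\mathbb E_x'T_o$, so that $L'w=1$ off $o$. The function $-L'h$ vanishes off $A\cup\{o\}$. On $A$ it is nonnegative and sums to $\kappa$. Hence

$$n/3\le\sum_x(1-h(x))=\langle1-h,L'w\rangle=\langle-L'h,w\rangle\le\kappa\max w.$$

Thus $\mathbb E_o'T_A\le n/\kappa\le3\max w\le6H$. The same argument shows, for every connected graph and every node $o$, that

$$\tau\le C\max_x\mathbb E_xT_o.\tag{14}$$

*Case $K\ne\emptyset$.* We split $\sum_xh(x)$ into three parts.

First consider nodes with $h\le0.9$. Let $w(x)=\mathbb E_x'T_{A\cup\{o\}}$ and $\phi=h(1-h)$. Both vanish on $A\cup\{o\}$. Elsewhere, $L'w=1$ and $(L'\phi)(x)=\sum_{y\sim x}(h(x)-h(y))^2$, because $h$ is harmonic. Therefore

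$$\sum_x\phi(x)=\langle L'\phi,w\rangle\le2\bar T\kappa.$$

These nodes contribute at most $20\bar T\kappa$.

Next let $Z=\{x\in K:h(x)>0.9\}$. The mean of $h$ is at most $2/3$, so (7) gives $e^{-t_0L_0}h\le0.8$ on $K$. Using $(1-e^{-z})^2\le z$ in the spectral decomposition of $L_0$,

$$|Z|\le100\|h-e^{-t_0L_0}h\|_2^2\le100t_0\mathcal E_0(h)\le100t_0\kappa.$$

The remaining nodes lie in $U$ and contribute at most $|U|$. To bound $\kappa$ from below, test (8) with $f=10\max\{0,h-0.9\}$. We have $0\le f\le1$, $f(o)=1$ and $\mathcal E'(f)\le100\kappa$. Every node of $S\setminus\{o\}$ is adjacent to $o$, so the first and third terms of (8) are each at most $\mathcal E'(f)$. The second is at most $|Z|/t_0$. Thus $\mathrm{cap}(S)\le300\kappa$.

Combining the three parts,

$$\mathbb E_o'T_A\le20\bar T+100t_0+300|U|/\mathrm{cap}(S).\qquad∎$$

## Appendix F: Proof of Lemma 2

Let $F^*$ attain $\tau_k^*$, and let $\mathcal G_*=\mathcal G_0+F^*$. Let $d_v$ be the degree of $v$ in $F^*$, so that $\sum_vd_v\le2k$. By (1), $\lambda_2(\mathcal G_*)\ge\ln2/\gamma$.

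Let $\chi$ be the first ring for the walk on $\mathcal G_0$ when each $v$ rings at rate $d_v$. Couple the walks on $\mathcal G_0$ and $\mathcal G_*$ so that they agree before $\chi$, which is the first use of an edge of $F^*$. At time $t_0=4\gamma$, the walk on $\mathcal G_*$ is within $1/16$ of $\pi$. By (7),

$$\mathbb P_x(\chi\le t_0)\ge1/16\qquad\text{for }x\notin K_0.\tag{15}$$

**Part (a).** Put $u_0(x)=\mathbb E_x[\chi\wedge T_K]$. If $K\neq\emptyset$, restarting and (15) give $u_0\le16t_0$. If $K=\emptyset$, the walk on $\mathcal G_*$ is outside $K_0$ at time $t_0$ with probability at least $7/16$. Then $\mathbb P_x(\chi\le2t_0)\ge7/256$ for all $x$. In both cases $u_0\le80t_0=\theta$.

The function $a_0=1-Qu_0=d\,u_0$ is nonnegative, is supported on at most $2k$ nodes, and has sum at most $2k\theta$. It may exceed the upper bound in (5) where $d_v$ is large, so we spread the excess.

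Consider the functions $u\ge u_0$ on $U$ with $Qu\ge1-\theta$. This family contains the constant $\theta$, because $\theta\ge1$. It is closed under pointwise minima and limits, so it has a least element $u\le\theta$. Put $a=1-Qu\le\theta$ and $W=\{u>u_0\}$.

On $W$ we have $a=\theta$, since otherwise $u$ could be lowered at that node. Off $W$ we have $a\ge a_0\ge0$, with $a=a_0$ unless the node has a neighbor in $W$. Since $Q$ is symmetric and $Q\mathbf 1\ge0$,

$$\sum_va_v=\sum_va_0(v)-\mathbf 1^TQ(u-u_0)\le2k\theta.$$

By (6), $a_vG_q(v,v)\le3\theta$. Hence $a_v\rho_v\le4\theta$ everywhere, and $G_q(v,v)\le3$ on $W$.

The number $G_q(v,v)$ is the effective resistance from $v$ to ground, when $K$ is grounded and every node is joined to ground with conductance $q$. By the triangle inequality for resistance, $\rho_v\le5$ on $W$ and its neighbors. These nodes contribute at most $5\cdot2k\theta/(4\theta)=5k/2$ to $Y$. At most $2k$ other nodes contribute, each at most one. Resetting $a$ to zero on $N$ gives a feasible point with $Y\le5k$.

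**Part (b).** By Lemma 1, there are unit vectors $f_v$, $v\in M$, with disjoint supports in $U$ and $\mathcal E_0(f_v)<q$. Each edge meets at most two supports. So every $f$ in their span satisfies

$$\mathcal E_0(f)\le2q\|f\|_2^2=\|f\|_2^2/\theta.$$

If $|M|\ge k+2$, some nonzero $f$ in the span has mean zero and equal values across each edge of $F^*$. Then $\lambda_2(\mathcal G_*)\le1/\theta$.

If $K\ne\emptyset$ and $|M|\ge k+1$, impose only the edge conditions. Since $f$ vanishes on at least half the nodes, its mean $\bar f$ satisfies $\|f-\bar f\|_2^2\ge\|f\|_2^2/2$. Then $\lambda_2(\mathcal G_*)\le2/\theta$.

As $\theta=320\gamma$, both bounds contradict $\lambda_2(\mathcal G_*)\ge\ln2/\gamma$.

**Part (c).** We first bound $c:=\mathrm{cap}(d)$. Testing $f=0$ gives $c\le2k$.

The minimizer $f(x)$ of (8) is the probability that $\chi$ occurs before the walk is killed, when killing has rate $1/t_0$ on $K$. By (15), $f\ge1/(16e)$ on $U$.

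The energy of $f$ in $\mathcal G_*$ is at most $\mathcal E_0(f)+2\sum_vd_v(1-f(v))^2\le2c$. Hence $\|f-\bar f\|_2^2\le2c\gamma/\ln2\le t_0c$. Also $\sum_Kf^2\le t_0c$. These bounds give $|K|\bar f^2\le4t_0c$, and so $\|f\|_2^2\le9t_0c$. Therefore

$$c\ge|U|/(20000\,t_0).\tag{16}$$

Now let $S$ be the current greedy set, let $f$ be the minimizer for $\mathrm{cap}(S)$, and put $g=1-f\in[0,1]^V$. The matrix

$$A=L_0+\operatorname{diag}(\mathbf 1_K/t_0+\mathbf 1_S)$$

is positive definite, has a nonnegative inverse, and satisfies $Ag=\mathbf 1_K/t_0$. By the Sherman–Morrison formula, adding $v\notin S$ increases the capacity by

$$\Delta_v=\frac{g(v)^2}{1+A^{-1}(v,v)}.$$

We claim that either $\mathrm{cap}(S)\ge c/16$, or $\Delta_v\ge c/(24k)$ for some $v\notin S$.

Suppose first that $g>1/2$ somewhere on $S$, and let $v$ maximize $g$ over $S$. Then $(L_0g)(v)\le1/t_0-g(v)<0$, so $v$ has a neighbor $w$ with $g(w)>g(v)$. Necessarily $w\notin S$. The resistance $A^{-1}(w,w)$ is at most two, by the path from $w$ through $v$ to ground. Hence $\Delta_w\ge1/12\ge c/(24k)$.

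Otherwise $f\ge1/2$ on $S$. For each $v\notin S$ with $d_v\ge1$, let

$$\varphi_v=\frac{g(v)\,A^{-1}(\cdot,v)}{1/d_v+A^{-1}(v,v)}.$$

Then $\varphi_v\ge0$, $\varphi_v(v)\le g(v)$, and

$$\varphi_v^TA\varphi_v+d_v(g(v)-\varphi_v(v))^2=\frac{g(v)^2}{1/d_v+A^{-1}(v,v)}\le d_v\Delta_v.$$

Let $\varphi$ be the pointwise maximum of these functions, or zero if there are none. Let $J$ denote the sum of the first two terms in (8). Comparing edge by edge and node by node gives $J(\varphi)\le\sum_v\varphi_v^TA\varphi_v$.

Test $\mathrm{cap}(d)$ with $\tilde f=\min\{1,2f+\varphi\}$. It equals one on $S$, and $0\le1-\tilde f(v)\le g(v)-\varphi_v(v)$ at the other nodes with $d_v\ge1$. Also $J(\tilde f)\le8J(f)+2J(\varphi)$. Thus

$$c\le8\,\mathrm{cap}(S)+2\sum_{v\notin S}d_v\Delta_v.$$

If $\mathrm{cap}(S)<c/16$, some $\Delta_v$ is therefore at least $c/(8k)$. This proves the claim.

Capacity is monotone, and $j+1\ge(s+1)/2$. Hence

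$$\mathrm{cap}(S_2)\ge c\min\Big\{\frac1{16},\frac{s+1}{48k}\Big\}\ge\frac c{5\Lambda}.$$

Together with (16), this proves (10). ∎

## Appendix G: Proof of Theorem 3

For a fixed connected graph with $P=I-L/(2n)$, let

$$\Gamma=\max_i\sum_{m\ge0}\|P^m(i,\cdot)-\pi\|_1.$$

We first show that $n\tau\le\Gamma\le Cn\tau$.

The matrix $e^{-tL/(2n)}$ is a Poisson average of the powers of $P$, and each Poisson weight integrates to one over $t$. Therefore

$$\Gamma\ge\max_i\int_0^\infty\|e^{-tL/(2n)}(i,\cdot)-\pi\|_1\,dt\ge n\tau.$$

For the upper bound, restarting shows that the continuous-time walk hits each set of mass at least $1/3$ in mean time at most $12\tau$. Mean hitting times for the lazy chain $P$ are $2n$ times larger. By Fact 1 its mixing time is $O(n\tau)$, and $\Gamma$ is at most four times that mixing time.

Unrolling DDA gives

$$z_i(t)-\bar z(t)=\sum_{m=0}^{t-1}\sum_v\Big([P_{t-1}\cdots P_{m+1}]_{iv}-\frac1n\Big)g_v(m).$$

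On a fixed network, choose each input as plus or minus one vector of norm $\ell$, matching the sign of its coefficient. The supremum of $\mathrm{dev}(t)$ is then $\ell\Gamma\ge\ell n\tau$, which proves the converse.

Algorithm 1 adds fewer than $n$ edges. So all but at most $n$ terms of the outer sum involve only the final network, and each exceptional term has norm at most $2\ell$. With $\Gamma$ computed for the final network, Theorem 2 gives

$$\mathrm{dev}(t)\le\ell(\Gamma+2n)=O(\ell n\hat\tau_k/\varepsilon).$$

Substituting $\alpha_t=R/\big(\ell\sqrt{(\Gamma+2n)t}\big)$, with $\alpha_0=\alpha_1$, into (2) completes the proof. ∎
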